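# Exact Risk Exponents for Regression Controlled by the Modulus of Continuity

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how accurately a regression function can be learned when the only control on the trained model is a Lipschitz bound on its modulus of continuity. We minimize the empirical $L_1$ risk over $N$ uniformly distributed samples in dimension $d\ge3$. For Lipschitz targets, uniform convergence bounds the excess risk by $N^{-1/d}$. We prove that when the Lipschitz bound grows as a suitable power of $N$, the excess risk is at most $N^{-2/5+o(1)}$ for $d=3$ and $N^{-4/(3d)+o(1)}$ for $d\ge4$. These exponents are minimax optimal in dimensions three and four, and they are exact for this estimator in higher dimensions. The bound covers Hölder targets and every trained model through its training error. It yields an information criterion that involves neither the number of parameters nor the noise variance. The proof combines a concavity property of random assignment problems with a regularity theorem for their dual solutions.

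**Keywords:** regression models, model selection, modulus of continuity, Lipschitz regularization, random matching

## 1. Introduction

A regression model must be flexible enough to follow the target function without following the noise. The AIC and BIC make this trade-off by counting parameters, which says little about a large nonlinear network. Koo and Kil (2008) proposed to measure the trained function itself, and their modulus of continuity information criterion (MCIC) adds its modulus of continuity to its empirical $L_1$ risk. This raises a basic question: how good is the function that these two quantities select? For Lipschitz targets in dimension $d\ge3$, entropy methods give an excess risk of order $N^{-1/d}$ (Birgé and Massart, 1993), while the minimax rate is $N^{-2/(d+2)}$ (Stone, 1982). The gap is real for least squares with a fixed Lipschitz bound near that of the target, as Wang (2026) showed after the sup-norm result of Peng (2026). Specially designed estimators avoid it (Balázs, 2025; Wang, 2026), but they do not tell us what the training error and the modulus can achieve alone. We answer this question for the $L_1$ loss and the Euclidean Lipschitz modulus. The best choice makes the estimation function polynomially rougher than the target. It then fits far more noise than uniform convergence would permit. However, the amount of fitted noise is nearly independent of the target, so it cancels when models are compared.

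Section 2 sets up the problem and reviews the available bounds. Section 3 gives the new risk bounds and the resulting criterion. Section 4 compares the rates and methods with earlier work, and Section 5 concludes. All proofs are in the appendices.

## 2. Risk Bounds for Regression Models

Let $X=[0,1]^d$ with $d\ge3$, and let
$$y_i=f(x_i)+\xi_i,\qquad i=1,\dots,N,$$
where $f$ is continuous and the $x_i$ are independent and uniform on $X$. The noise terms are i.i.d., independent of the inputs, and have median zero. For some $c_0>0$, their density is at most $1/c_0$ everywhere and at least $c_0$ on $[-c_0,c_0]$. No moments are assumed.

The empirical risk and the excess risk of an estimation function $g$ are
$$R_{emp}(g)=\frac1N\sum_i|y_i-g(x_i)|,\qquad \mathcal E(g)=E\big[|y-g(x)|-|y-f(x)|\big].$$
By the assumptions on the noise,
$$\mathcal E(g)\asymp\Psi(g-f),\qquad\text{where }\Psi(e)=\int_X\min(e^2,|e|).$$
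Thus $\mathcal E(g)$ is equivalent to the mean squared error when $g-f$ is bounded.

Let $\omega(g,t)=\sup_{|x-x'|\le t}|g(x)-g(x')|$, with $|\cdot|$ the Euclidean norm. The MCIC has the form
$$R_{emp}(g)+\frac{\omega(g,h_0)}3\sqrt{\frac1{2N}\ln\frac2{\delta_0}},$$
where $h_0$ is a sample spacing and $\delta_0$ is a confidence parameter. Koo and Kil use a coordinatewise version of $\omega$ and bound it by $h_0$ times a Lipschitz constant. Their risk bounds apply Hoeffding's inequality to a function that is held fixed, so they do not cover a minimizer of the criterion.

Let $\mathrm{Lip}(g)=\sup_t\omega(g,t)/t$ and $\mathcal G_L=\{g:\mathrm{Lip}(g)\le L\}$. Uniform deviations over $\mathcal G_L$ are of order $LN^{-1/d}$. For a Lipschitz target this suggests keeping $L$ bounded, which gives the rate $N^{-1/d}$.

## 3. Model Selection Based on the Modulus of Continuity

### 3.1 The Modulus of Continuity at Two Scales

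**Definition 1** *For $L\ge1$, put*
$$\delta=N^{-1/d},\qquad a=L\delta,\qquad h=\delta/\sqrt a,\qquad \varepsilon=a^{\min(1,\,d/4)},\qquad\lambda=\ln N.$$
*Fix $\gamma_0>0$. We call $L$ admissible for $f$ if $a\le N^{-\gamma_0}$ and $\max\{h,\omega(f,h)\}\le\varepsilon$.*

Here $a$ bounds the modulus of the estimation function at the sample spacing. The modulus of the target is needed at the much larger scale $h$.

We write *w.h.p.* for "with probability at least $1-N^{-k}$, for each fixed $k$ and all large $N$". Constants and thresholds on $N$ depend only on $d$, $c_0$ and the fixed exponents. They never depend on $f$ or $L$.

**Lemma 1** *There is a number $\Lambda_0\in[0,Ca]$, depending only on $N$, $d$ and $L$, such that if $L$ is admissible for $f$, then w.h.p. every $g\in\mathcal G_L$ satisfies*
$$R_{emp}(g)-R_{emp}(f)\ge-\Lambda_0+\lambda^{-3}\Psi(g-f)-\lambda^{15}\varepsilon^2.$$

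The proof is in Appendix A. The number $\Lambda_0$ is the gain available from fitting noise. The next lemma says that almost all of this gain remains available while following the target.

**Lemma 2** *If $L$ is admissible for $f$ and $\gamma>0$ is fixed, then w.h.p.*
$$\min_{\mathcal G_L}R_{emp}-R_{emp}(f)\le-\Lambda_0+N^\gamma\varepsilon^2.$$

The proof is in Appendix B, and it is the main difficulty. For a Lipschitz target, the obvious construction reserves the fraction $\beta=\mathrm{Lip}(f)/L$ of the slope for $f$ and loses $a\beta$. We show that the loss is only about $a\beta^2$.

### 3.2 Risk Bounds for Trained Models

**Theorem 1** *Let $d\ge3$, fix $\gamma>0$, and let $L$ be admissible for $f$. Then w.h.p., simultaneously for all $g\in\mathcal G_L$,*
$$\mathcal E(g)\le(\ln N)^4\Big(R_{emp}(g)-\min_{\mathcal G_L}R_{emp}\Big)+N^\gamma\varepsilon^2.$$

The results of this subsection and the next are proved in Appendix C. In Theorem 1, $g$ may come from any learning algorithm run on the same samples, and the minimum is the value of a linear program. The usual complexity term $a$ has been replaced by $a^{3/2}$ for $d=3$ and by $a^2$ for $d\ge4$.

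For $0<\alpha\le1$, put $d_*=\min(d,4)$ and
$$h_*=N^{-d_*/(d(2\alpha+d_*))},\qquad L_*=\frac\delta{h_*^2},\qquad
\varepsilon_*^2=h_*^{2\alpha}=\begin{cases}N^{-2\alpha/(2\alpha+d)},&d=3,4,\\ N^{-4\alpha/(d(\alpha+2))},&d\ge4.\end{cases}$$

**Corollary 1** *If $\omega(f,t)\le t^\alpha$ for all $t$, then for each fixed $\gamma>0$, w.h.p. every minimizer $\hat g$ of $R_{emp}$ over $\mathcal G_{L_*}$ satisfies $\mathcal E(\hat g)\le N^\gamma\varepsilon_*^2$.*

For $d=3,4$ this is the minimax exponent. In higher dimensions the exponent is exact for the estimator.

**Theorem 2** *Let $d\ge4$ and $0<\alpha\le1$. There are targets $f=f_N$ with $\omega(f,t)\le t^\alpha$ such that, for each $L\in[1,N^{1/d}/\ln N]$, w.h.p. every minimizer $\hat g$ of $R_{emp}$ over $\mathcal G_L$ satisfies $\mathcal E(\hat g)\ge(\ln N)^{-25}\varepsilon_*^2$.*

By a union bound, this also covers any data-dependent choice of $L$ from a grid of polynomial size in that range.

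### 3.3 An Information Criterion for Estimation Functions

The bounds suggest the following form of the MCIC:
$$\mathrm{MCIC}^*(g)=R_{emp}(g)+N^{-1/d}\ln N\cdot\max\{\mathrm{Lip}(g),L_*\}.$$

**Corollary 2** *If $\omega(f,t)\le t^\alpha$, then for each fixed $\gamma>0$, w.h.p. every Lipschitz $g$ with $\mathrm{MCIC}^*(g)\le\inf\mathrm{MCIC}^*+\varepsilon_*^2$ satisfies $\mathcal E(g)\le N^\gamma\varepsilon_*^2$.*

Networks with one hidden layer of tanh units are dense in $C^1(X)$ (Hornik, 1991), so the infimum over these networks equals the infimum over all Lipschitz functions. Any network trained to near-minimality therefore obeys the bound, whatever its width.

## 4. Comparison of Rates

Table 1 summarizes the results for Lipschitz targets.

| $d$ | Entropy bound | Corollary 1 | Minimax | $L_*$ |
|---|---|---|---|---|
| 3 | $N^{-1/3}$ | $N^{-2/5}$ | $N^{-2/5}$ | $N^{1/15}$ |
| 4 | $N^{-1/4}$ | $N^{-1/3}$ | $N^{-1/3}$ | $N^{1/12}$ |
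| $\ge5$ | $N^{-1/d}$ | $N^{-4/(3d)}$ | $N^{-2/(d+2)}$ | $N^{1/(3d)}$ |

Table 1: Excess risk for Lipschitz targets, up to factors $N^{o(1)}$.

Green et al. (2021) obtained the same exponents as upper bounds for graph Laplacian smoothing. That estimator is linear and has an explicit quadratic penalty. Here a quadratic penalty arises only from the interaction of the constraint with the noise. Dimension four is also critical for semidiscrete transport potentials with quadratic cost (González-Sanz et al., 2026).

Several ideas in the proofs are borrowed.

- Bounding the height of an optimal surface by perturbing its environment and using concentration follows Dembin et al. (2024).
- The three-point inequality in Lemma 6 is the gross substitutes property (Reijnierse et al., 2002). Dughmi et al. (2011) derived concavity of Poisson averages from a discrete Hessian.
- Transferring regularity from a homogenized problem, scale by scale, is the strategy of Avellaneda and Lin (1987) and Armstrong and Smart (2016).

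## 5. Conclusion

We have found the risk exponent of optimally tuned Lipschitz-constrained $L_1$ regression in every dimension $d\ge3$. The training error and the modulus of continuity suffice for the minimax exponent up to dimension four, and they improve polynomially on uniform convergence in every higher dimension. The results assume uniform inputs and are sharp only up to $N^{o(1)}$. The proof uses both the $L_1$ loss and the Euclidean norm, so it does not settle the upper bound for the squared loss or for the coordinatewise modulus.

## Appendix A.

This appendix proves Lemma 1. In Appendices A and B the number of samples is Poisson with mean $N$, and sums are still divided by $N$. Statements that hold w.h.p. survive conditioning on exactly $N$ samples, an event of probability at least $cN^{-1/2}$. Exceptional events are ignored in expectations of variables with polynomially bounded second moments. Optimizers are chosen measurably.

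Put $s_i=\operatorname{sign}\xi_i$ and $W(u)=N^{-1}\sum_is_iu(x_i)$. For $e=g-f$,
$$R_{emp}(g)-R_{emp}(f)=-W(e)+\frac2N\sum_i\big(s_ie(x_i)-|\xi_i|\big)_+.\tag{1}$$

### A.1 Three Tools

Halve $X$ in each coordinate in turn until reaching cubes of side in $(\delta/2,\delta]$, called *cells*. This gives dyadic boxes and at most $C\lambda$ levels of Haar functions. W.h.p. each box $Q$ contains $N|Q|/2\pm\lambda^2\sqrt{N|Q|}$ points of each sign.

The Haar component of $u$ at side $r$ has $L_1$ norm at most $Cr\|\nabla u\|_1$, and $\sum_rr(\delta/r)^{d/2}\le C\delta$ because $d\ge3$. Hence, for $CL$-Lipschitz $u$ and either sign,
$$\Big|\frac1N\sum_{x_i\in Q,\ s_i=\pm1}u(x_i)-\frac12\int_Qu\Big|\le C\lambda^2\Big(a|Q|+(N|Q|)^{-1/2}\int_Q|u|\Big),\tag{2}$$
$$|W(u)|\le C\lambda^2\big(aV+N^{-1/2}\|u\|_1\big),\qquad \frac1N\sum_iu(x_i)^2\le C\lambda^2\big(\|u\|_2^2+a^2\big).\tag{3}$$
Here $V$ is the total volume of the cells on which $u$ is not identically zero. The same decomposition bounds expected suprema of $W$ without the factor $\lambda^2$.

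**Lemma 3** *Consider at most $\exp(\lambda^2D)$ variables, $D\ge1$, of the form $Z=\sup_{u\in\mathcal U}\sum_i\vartheta_iu(x_i)$. Here $\vartheta_i\in[-1,1]$ is a fixed function of the $i$th marked point, there are $n\le CN$ cells, and $\sum_{\rm cells}\sup u^2\le M^2$ on $\mathcal U$. W.h.p. all of them satisfy $Z\le EZ+\lambda^4M\sqrt D$. If $\|u\|_\infty\le M/\sqrt n$ on $\mathcal U$, the bound is two-sided.*

*Proof.* Condition on every cell containing at most $\lambda^2$ points. The cells remain independent and the means change negligibly. Let $Z_c$ be the infimum of $Z$ over the contents of cell $c$. Evaluating at the maximizer gives $\sum_c(Z-Z_c)^2\le v:=4\lambda^4M^2$. This implies $\Pr(Z>EZ+t)\le e^{-t^2/2v}$ (Boucheron et al., 2013, Theorem 6.7). For the two-sided statement use the bounded differences inequality. A union bound finishes the proof. □

**Lemma 4** *Let $g^\pm$ be $L$-Lipschitz, and let $x_i^\pm=x_i\pm p_i+p_i'$ with $|x_i^\pm-x_i|\le\delta$. Let $\Delta_i$ be the distance from $x_i$ to the nearest other sample point. There is an $L$-Lipschitz $\tilde g$ within $L\delta$ of $\bar g=(g^++g^-)/2$ such that*
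$$s_i\tilde g(x_i)\ge s_i\frac{g^+(x_i^+)+g^-(x_i^-)}2-L\eta_i,\qquad \eta_i=\frac{|p_i|^2}{\Delta_i}+|p_i'|.$$

*Proof.* Let $\theta_i=(g^+(x_i^+)+g^-(x_i^-))/2$. Since $|z+p|+|z-p|\le2|z|+|p|^2/|z|$, we have $\theta_i-\theta_j\le L(|x_i-x_j|+\eta_i+\eta_j)$. Therefore
$$g_1(x):=\max_{s_i=1}\{\theta_i-L\eta_i-L|x-x_i|\}\le g_2(x):=\min_{s_j=-1}\{\theta_j+L\eta_j+L|x-x_j|\}.$$
Also $g_1\le\bar g+L\delta$ and $g_2\ge\bar g-L\delta$. Take $\tilde g=\min(g_2,\max(g_1,\bar g))$. □

We will use this lemma with $E[\Delta_i^{-1}\mid x_i]\le C/\delta$.

### A.2 The Gain from Fitting Noise

This subsection uses only $L\ge1$ and $a\le N^{-\gamma_0}$. Define
$$\Lambda(H)=E\sup\{W(g):g\in\mathcal G_L,\ \|g\|_2\le H\},\qquad H_0=\lambda^9\varepsilon,\qquad\Lambda_0=\Lambda(H_0).$$
The function $\Lambda$ is concave and nondecreasing, and $\Lambda_0\le Ca+H_0N^{-1/2}\le C'a$. Put $\nu_r=\varepsilon(h/r)^2$. Then $(Nr^d)^{-1/2}\le C\nu_r$ for $\delta/2\le r\le h$.

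Give the points independent marks $t_i>0$, whose law depends only on $s_i$, with $\Pr(t_i\le t\mid s_i)\ge c_0t$ for $t\le c_0$. Both $|\xi_i|$ and uniform marks on $[0,1]$ qualify.

For a dyadic $r_0\in(\delta/2,h]$, let $\Pi$ denote averaging over the dyadic cubes of side $r_0$. A *threshold* is a function $\tau$ that is constant on these cubes, with values in $N^{-2}\mathbb Z\cap[-1,1]$. Let $W^\tau$ be $W$ with the points satisfying $t_i\le s_i\tau(x_i)$ removed.

**Lemma 5** *W.h.p., for all $r_0$, all thresholds $\tau$ and all $g\in\mathcal G_L$, the function $u=g-\Pi g$ and its norm $H=\|u\|_2$ satisfy*
$$W^\tau(u)\le\Lambda(H+3a)+\lambda^5\nu_{r_0}(H+a),\tag{4}$$
$$W(u)\le\Lambda(H+3a)-\lambda^{-2}(h/r_0)^2H^2\quad\text{if }H\ge\lambda^6\varepsilon.\tag{5}$$
*Moreover, for all $H\ge0$,*
$$\Lambda(H)\le\Lambda_0+4\lambda^6\varepsilon H.\tag{6}$$

*Proof.* For $m$ constant on the cubes, let
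$$\mathcal U(m,H)=\{g-\Pi g:\ g\in\mathcal G_L,\ \|\Pi g-m\|_\infty\le N^{-2},\ \|g-\Pi g\|_2\le H\}.$$
Let $q$ be a combination of Haar functions of one level, whose boxes are halved along a side of length $r\le r_0$, and suppose $|q|\le\delta/(4r)$. We claim that
$$E\sup_{u\in\mathcal U(m,H)}\frac1N\sum_i\big[(1-|q(x_i)|)s_i+q(x_i)\big]u(x_i)\le\Lambda(H+2a)+C\frac{r^2}{h^2}\|q\|_2^2+CN^{-2}.\tag{7}$$

Replace $s_i$ by $\operatorname{sign}q(x_i)$ with probability $|q(x_i)|$. By Jensen's inequality, the left side of (7) is at most the expected supremum of $W$ for this new sample, whose two signs have intensities $N(1\pm q)/2$.

The same law can be produced by moving points. In each box, move the halved coordinate of $x_i$ by the increasing piecewise linear map that carries the uniform density to $1\pm s_iq$. Call the result $x_i^\pm$. Then
$$|x_i^\pm-x_i|\le|q(x_i)|r,\qquad|x_i^++x_i^--2x_i|\le Cq(x_i)^2r.$$
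Both $(x_i^+,s_i)$ and $(x_i^-,-s_i)$ have the law of the new sample.

Choose $g^+$ maximizing $\sum s_iu(x_i^+)$ over $\mathcal U(m,H)$, and $g^-$ maximizing $\sum s_iu(x_i^-)$ over $\mathcal U(-m,H)$. Their cube averages cancel up to $2N^{-2}$. Lemma 4 then gives $\tilde g$ with $\|\tilde g\|_2\le H+2a$, at an expected loss of at most $CLr^2\|q\|_2^2/\delta$. Since $L/\delta=h^{-2}$, this proves (7).

The points removed by a fixed threshold are independent of the others. Their contribution has mean zero for every $u$ with $\Pi u=0$. Jensen's inequality therefore gives $E\sup W^\tau\le E\sup W$ on $\mathcal U(m,H)$.

We may assume $\int g=0$. Restrict $m$, $H$ and $q$ to grids of mesh $N^{-2}$. Including $\tau$, there are at most $\exp(C\lambda r^{-d})$ choices at side $r$. Apply Lemma 3 with $M^2=CN(H+a)^2$ and $D=r^{-d}$. Taking $q=0$ and $r=r_0$ gives (4). For general $q$, applying (2) on the half boxes gives
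$$W(u)+\int qu\le\Lambda(H+3a)+C\frac{r^2}{h^2}\|q\|_2^2+C\lambda^4\nu_r(H+a)+C\lambda^2a\|q\|_2.$$

If $H\ge\lambda^6\varepsilon$, some Haar level $u_*$ of $u$ has $\|u_*\|_2^2\ge cH^2/\lambda$. Take $q=c'(h/r)^2u_*$, rounded to the grid, with $c'$ small. This is allowed because $|u_*|\le Lr$. We obtain
$$W(u)\le\Lambda(H+3a)-(h/r)^2\big(c''H^2/\lambda-C\lambda^4\varepsilon H\big),$$
which implies (5).

For (6), let $\mu\ge0$ be a supergradient of $\Lambda$ at $H_0$, and suppose $\mu>4\lambda^6\varepsilon$. Let $r_0$ be the smallest allowed scale with $\mu>\lambda^6\nu_{r_0}$. For $\|g\|_2\le H_0$ we have $H\le H_0$ and $|W(\Pi g)|\le C\lambda^2\nu_{r_0}H_0$.

- If $H\le H_0/2$, then (4) with $\tau=0$ gives $W(g)\le\Lambda_0-\mu H_0/4$.
- Otherwise $r_0$ is not the cell side, where $H\le Ca$. Hence $\mu\le4\lambda^6\nu_{r_0}$. The negative term in (5) is then at least $\lambda\mu H_0/16$ in size, and the same bound on $W(g)$ follows.

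Thus the supremum defining $\Lambda_0$ lies w.h.p. below its mean by at least $\varepsilon^2$, which is impossible. So $\mu\le4\lambda^6\varepsilon$, and (6) follows. □

### A.3 Proof of Lemma 1

Put $G(e)=-W(e)+N^{-1}\sum_i(s_ie(x_i)-t_i)_+$. We show that if $\omega(f,h)\le\varepsilon$, then w.h.p. for all $g\in\mathcal G_L$,
$$G(g-f)\ge-\Lambda_0+\lambda^{-3}\Psi(g-f)-\lambda^{15}\varepsilon^2.\tag{8}$$
With $t_i=|\xi_i|$, this and (1) prove the lemma.

Take $r_0\in(h/2,h]$. Write $e=g-f=\bar e+u+f'$, where $\bar e=\Pi e$, $u=g-\Pi g$ and $f'=\Pi f-f$. Then $|f'|\le C\varepsilon$.

Set $\tau=0$ where $|\bar e|\le\lambda^3\varepsilon$. Elsewhere give $\tau$ the sign of $\bar e$ and a size between one quarter and one half of $\min(|\bar e|,c_0)$. W.h.p., for all such values, at least $cN|Q||\tau|$ points are removed from each cube $Q$. At a removed point,
$$(s_ie(x_i)-t_i)_+\ge\tfrac12\big(s_iu(x_i)+|\bar e(x_i)|/4\big).$$
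Consequently
$$G(e)\ge-\tfrac12\big(W(u)+W^\tau(u)\big)-W(\bar e)-W(f')+c\int_{|\bar e|>\lambda^3\varepsilon}\min(\bar e^2,|\bar e|).$$

By Lemma 5, the first term is at least $-\Lambda_0+\lambda^{-2}\|u\|_2^2/4-C\lambda^{14}\varepsilon^2$. The term $|W(\bar e)|\le C\lambda^2\varepsilon\|\bar e\|_1$ is absorbed by half of the integral, up to $C\lambda^5\varepsilon^2$. Since $f'$ is deterministic, $|W(f')|\le\lambda^2\varepsilon^2$ w.h.p. Finally, $\Psi(e)\le C(\Psi(\bar e)+\|u\|_2^2+\varepsilon^2)$, which gives (8). □

## Appendix B.

This appendix proves Lemma 2. Fix a small $\kappa\in(0,\gamma_0/3)$, and put $B=N^{-\kappa}\sqrt a$ and $K=\lfloor N^{\kappa/40}\rfloor$.

### B.1 An Assignment Problem

Extend the signed Poisson sample to the torus $\mathbb T=(\mathbb R/2\mathbb Z)^d$, which consists of $2^d$ reflected copies of $X$. Call positive points *red* and negative points *blue*. Give each point a mark $t_i=\min(t_i',B)$, where the $t_i'$ are uniform on $[0,1]$ and independent of everything else.

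For an $L$-Lipschitz function $\varphi$ on $\mathbb T$, put
$$\mathcal J_\varphi(g)=\sum_i\big(t_i-s_i(g-\varphi)(x_i)\big)_+.$$
Let $F_\varphi$ be the maximum weight of a partial matching, where the edge from red $i$ to blue $j$ has weight
$$w_{ij}=t_i+t_j+\varphi(x_i)-\varphi(x_j)-L|x_i-x_j|.$$

The dual linear program minimizes $\sum\pi_i$ subject to $\pi\ge0$ and $\pi_i+\pi_j\ge w_{ij}$. For $L$-Lipschitz $g$, the terms of $\mathcal J_\varphi(g)$ form a feasible dual solution. Conversely, a feasible $\pi$ gives the function
$$U(x)=\min_{j\text{ blue}}\{\pi_j-t_j+\varphi(x_j)+L|x-x_j|\},\tag{9}$$
which satisfies $\mathcal J_\varphi(U)\le\sum\pi_i$. Hence $F_\varphi=\min_{\mathrm{Lip}(g)\le L}\mathcal J_\varphi(g)$. Clipping $g$ to $[\varphi-B,\varphi+B]$ never increases $\mathcal J_\varphi$.

By a theorem of Demange (1982) and Leonard (1983), some optimal dual solution has $\pi_j=F_\varphi-F_\varphi^{-j}$ for every blue $j$, where $F_\varphi^{-j}$ is the value with $j$ deleted. From now on $U$ denotes (9) for this solution and $\varphi=0$. Thus $U$ minimizes $\mathcal J_0$.

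**Lemma 6** *With these $\pi_j$, let*
$$\Theta^\varphi(x,t)=\Big(\max_{j\text{ blue}}\{t+t_j-\pi_j-L|x-x_j|+\varphi(x)-\varphi(x_j)\}\Big)_+.$$
*If $t$ is an independent mark, then*
$$EF_\varphi-EF_0\le\frac N4\,E\int_{\mathbb T}\big(\Theta^\varphi+\Theta^{-\varphi}-2\Theta^0\big)(x,t)\,dx.$$

*Proof.* Condition on the blue points and identify each red point with its vector $\zeta$ of edge weights. For a given red configuration, write $F(\zeta,\dots)$ for the value after adding the listed red points. We first show that
$$F(\zeta_1,\zeta_3)+F(\zeta_2)\le\max\{F(\zeta_1,\zeta_2)+F(\zeta_3),\ F(\zeta_2,\zeta_3)+F(\zeta_1)\}.$$
Take optimal matchings for the two terms on the left, and exchange them along the alternating path that starts at $\zeta_1$. By parity this path cannot end at $\zeta_3$. If it ends at $\zeta_2$, we obtain matchings for the second sum on the right. Otherwise we obtain matchings for the first.

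It follows that $\Gamma(\zeta,\zeta')=F(\zeta)+F(\zeta')-F(\zeta,\zeta')-F(\emptyset)$ satisfies
$$\Gamma(\zeta_1,\zeta_3)\ge\min\{\Gamma(\zeta_1,\zeta_2),\Gamma(\zeta_2,\zeta_3)\}.$$
Each relation $\{\Gamma>u\}$ is thus symmetric and transitive, so its indicator is a positive semidefinite kernel. Integrating over $u$ shows that the continuous kernel $\Gamma$ has $\iint\Gamma\,d\mu\,d\mu\ge0$ for every compactly supported signed measure $\mu$ of total mass zero.

Let $\mu_\varphi$ be the Poisson intensity of the red weight vectors, and put $\mu=\mu_\varphi-\mu_0$. Let $\Phi(z)$ be the expected value under the intensity $\mu_0+z\mu$, for $0\le z\le1$. Differentiating the Poisson series gives
$$\Phi'(z)=E\int\big(F(\zeta)-F(\emptyset)\big)d\mu,\qquad\Phi''(z)=-E\iint\Gamma\,d\mu\,d\mu\le0.$$
Hence
$$EF_\varphi-EF_0\le E\Phi'(0)=\frac N2E\int(\Theta^\varphi-\Theta^0).$$
Exchanging the colors shows that $EF_\varphi=EF_{-\varphi}$. Averaging the inequalities for $\varphi$ and $-\varphi$ proves the lemma. □

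The right side is of second order in $\varphi$ provided $U$ does not attain its maximal slope over long distances. We prove this in B.2–B.4. In these three subsections, lengths are measured in units of $\delta$ and heights in units of $a$, so the intensity and the Lipschitz bound are both 1.

### B.2 A Deterministic Approximation

For the signed unit Poisson process on $\mathbb R^d$, put $W_D(u)=\sum_{x_i\in D}s_iu(x_i)$. Suppose $D$ is covered by $n$ cubes of side $\rho\ge1$. The decomposition in A.1 gives
$$\sup\{|W_D(u)|:\mathrm{Lip}(u)\le C,\ |u|\le C\rho\text{ on }D\}\le C'n\rho^d\tag{10}$$
in expectation, and w.h.p. with an extra factor $\lambda^2$.

Given $K^{40}\le r\le N$, put
$$\eta=K^{-2},\qquad\ell=rK^{-2},\qquad A=rK^{-9}.$$
Let $\theta$ be a standard mollifier of radius $\ell$. For a cube $Q$, let $2Q$ be the concentric cube of twice the side.

**Lemma 7** *There is a smooth radial function $\sigma$ on $\mathbb R^d$, with bounded Hessian and $D^2\sigma\ge cI$, such that*

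- *$|\sigma(p)|\le C$ for $|p|\le1-\eta$, and $|\nabla\sigma(p)|\le C$ for $|p|\le1/2$;*
- *$|\nabla\sigma(p)|\le CN^3(1+|p|)$ and $\sigma(p)\ge N^3(|p|-1+\eta/2)_++c|p|^2-C$ for all $p$.*

*For any fixed cube $Q$ of side $r$, the following holds w.h.p. for all 1-Lipschitz $\psi$ with $|\psi|\le r$ on $2Q$. Put $m=(1-\eta)\psi*\theta$ and $I(m)=\int_Q\sigma(\nabla m)$. Then*

1. *$W_Q(\psi)\le-I(m)+\lambda^3r^d/K$;*
2. *some 1-Lipschitz $\phi$ with $|\phi-m|\le2A$ on $Q$ has $W_Q(\phi)\ge-I(m)-\lambda^3r^d/K$.*

*Proof.* For a deterministic 1-Lipschitz $m$, let
$$T_A(m,D)=E\sup\{W_D(\phi-m):\mathrm{Lip}(\phi)\le1,\ |\phi-m|\le A\text{ on }D\}.$$
Any such $\phi$ extends to $\mathbb R^d$ under the same constraints, and $EW_D(m)=0$. The quantity $T_A$ is nonnegative and concave in $(m,A)$. In particular,
$$T_{(1+z)A}\le(1+z)T_A\quad\text{for }z\ge0.\tag{11}$$

*Additivity.* Let $\mathrm{Lip}(m)\le1-\eta$. Let disjoint cubes $D_k$ of side $\rho\ge A$, in any orientation, fill a cube $D$ of side $R$ except for a boundary layer of width $C\rho$. Then
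$$\Big|T_A(m,D)-\sum_kT_A(m,D_k)\Big|\le C|D|\Big(\frac\rho R+\frac A{\eta\rho}\Big).\tag{12}$$
One direction follows by restriction and (10). For the other, clip the maximizer in $D_k$ between $m\pm\eta\operatorname{dist}(\cdot,\partial D_k)$, and use $m$ outside the $D_k$. The result is 1-Lipschitz. It differs from the maximizers only in layers of width $A/\eta$, which (10) controls.

The same argument works for any $\eta>0$. Therefore $T(p)=\lim_{R\to\infty}T_A(p\cdot x,D)/|D|$ exists for $|p|<1$, and it is bounded, concave and radial. For $|p|\le1-\eta$, the error at side $\rho$ is at most $CA/(\eta\rho)$.

*Strict concavity.* For a constant vector $v$ with $|v|\le1$, both processes $(x_i\pm s_iv,s_i)$ have the original law. Take their maximizers at the slopes $p\pm e$ on a large cube and apply Lemma 4. We have
$$\tfrac12\big[(p+e)\cdot(x_i+s_iv)+(p-e)\cdot(x_i-s_iv)\big]=p\cdot x_i+s_i\,e\cdot v,$$
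and the resulting function lies within $A+1$ of $p\cdot x$. With (11), this gives
$$\tfrac12\big(T(p+e)+T(p-e)\big)\le(1+1/A)T(p)+C|v|^2-e\cdot v.$$

Take $v$ to be a small multiple of $e$. Then, for some $c>0$, the even function $z\mapsto-T(ze_1)-cz^2$ on $(-1,1)$ is midpoint convex up to an error $C/A$. Its largest excess $M$ over a chord satisfies $M\le M/2+C/A$, by reflecting the nearer endpoint through the point of largest excess. So it lies within $2C/A$ of its convex envelope.

Continue this envelope with slope $N^3$ beyond $1-\eta/2$, evaluate it at $|p|$, add $c|p|^2$, and mollify radially at scale $N^{-10}$. This defines $\sigma$ with the listed properties. On $|p|\le1-\eta$ we also have $|\sigma+T|\le C/A$ and $|\nabla\sigma|\le C/\eta$.

*Fixed $\psi$.* Divide $Q$ into cubes of side $\rho=rK^{-6}$. On each, $m$ is within $C\rho^2/\ell=CA/K$ of a tangent plane, and $\nabla m$ varies by at most $CK^{-4}$. By (11) and (12),
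$$|T_A(m,Q)+I(m)|\le Cr^d/K.$$
By stationarity and (10), translating $(1-\eta)\psi$ by at most $\ell$ changes $T_A(\cdot,Q)$ by at most $C\ell r^{d-1}$. Averaging over translations and using concavity gives
$$T_A((1-\eta)\psi,Q)\le T_A(m,Q)+Cr^d/K.$$

*Uniformity.* The functions $\psi$ have an $A$-net in the supremum norm on $2Q$ of size $\exp(C(r/A)^d)$. Apply the two-sided form of Lemma 3 to the suprema of $W_Q(\phi)$ in both tubes, for every element of the net. The deviations are at most $C\lambda^4r^{d+1}A^{-d/2}\le r^d/K$. Passing to the net changes $I(m)$ by at most $Cr^dA/(\eta\ell)$. Finally, $\eta|W_Q(\psi)|\le C\lambda^2\eta r^d$ by (10). Both assertions follow. □

### B.3 Regularity of the Deterministic Problem

We have no useful upper bound on $D^2\sigma$. The next lemma needs none.

**Lemma 8** *Let $u$ be a smooth solution of $\operatorname{div}\nabla\sigma(\nabla u)=0$ in a unit cube $Q$, with $|u|\le S\le1/64$. Put $v=|\nabla u|$, $J=|\nabla\sigma(\nabla u)|$ and $k=S^{1/3}$. For every integer $n\ge1$,*
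$$\int_{\frac12Q\cap\{v>2k\}}vJ\le C_nS^{n/2}\int_QvJ.$$

*Proof.* Choose equally spaced levels $k=k_0<\dots<k_n=2k$ and equally spaced concentric cubes $Q=Q_0\supset\dots\supset Q_n=\frac12Q$. Put $Y_j=\int_{Q_j\cap\{v>k_j\}}vJ$. Let $\chi$ be a cutoff between $Q_{j+1}$ and $Q_j$. Let $\Phi$ increase smoothly from 0 at $k_j$ to 1 at $k_{j+1}$, with $\Phi'\le2n/k$.

Where $v>0$, put $\mathbf n=\nabla u/v$ and $\mathbf M=D^2\sigma(\nabla u)$. The equation reads $\operatorname{div}(J\mathbf n)=0$. Since $\sigma$ is radial, $\mathbf M$ acts as $J/v$ on $\mathbf n^\perp$. Therefore
$$\sum_l\nabla\partial_lu\cdot\mathbf M\nabla\partial_lu\ge vJ|\nabla\mathbf n|^2,\qquad
\mathbf M\nabla v=\partial_{\mathbf n}(J\mathbf n)=J\big(\partial_{\mathbf n}\mathbf n-\mathbf n\operatorname{div}\mathbf n\big).$$
Test $\operatorname{div}(\mathbf M\nabla\partial_lu)=0$ with $\chi^2\Phi(v)\partial_lu$ and sum over $l$:
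$$\int\chi^2\Phi\,vJ|\nabla\mathbf n|^2+c\int\chi^2\Phi'v|\nabla v|^2\le C\int\chi|\nabla\chi|\,\Phi\,vJ|\nabla\mathbf n|.$$
By Young's inequality, $\int\chi^2\Phi'v|\nabla v|^2\le C_nY_j$.

Next test the original equation with $\chi^2\Phi(v)u$:
$$Y_{j+1}\le S\int J\big(\chi^2\Phi'|\nabla v|+\Phi|\nabla\chi^2|\big).$$
On the support of $\Phi'$ we have $k\le v\le1/2$, so $J\le C$ and $\Phi'J^2/v\le C_nk^{-3}vJ$. The Cauchy–Schwarz inequality now gives
$$Y_{j+1}\le C_nSk^{-3/2}Y_j=C_nS^{1/2}Y_j.$$
Iterating proves the lemma. □

### B.4 Regularity of the Dual Solution

**Lemma 9** *W.h.p., $|U(x)-U(x')|\le\frac12|x-x'|$ whenever $|x-x'|\ge N^\kappa$.*

*Proof.* Let $\bar U$ be $U$ clipped to $[-B/a,B/a]$. It also minimizes $\mathcal J_0$. We have $U\le B/a$ at blue points and $U\ge-B/a$ at red points, since clipping would otherwise strictly lower $\mathcal J_0$. W.h.p. both colors occur within distance $\lambda$ of every point, so $|U-\bar U|\le\lambda$.

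Fix a center, and let $Q$ be the cube of side $r$ around it, where $N^\kappa\le r\le a^{-1/2}$. Write the oscillation of $\bar U$ on $2Q$ as $2S(r)r$. Put $\vartheta=1/(2d+6)$. We claim that, for each fixed $c_1>0$, w.h.p.
$$S(r)\le N^{-c_1}\quad\Longrightarrow\quad S(rK^{-\vartheta})\le C\big(S(r)^{1/3}+K^{-\vartheta}\big).\tag{13}$$
This is immediate if $S=S(r)<1/K$, so assume $S\ge1/K$. Subtract from $\bar U$ the midpoint of its range on $2Q$, and call the result $\psi$. Then $|\psi|\le Sr$ on $2Q$.

*A comparison function.* Let $m=(1-\eta)\psi*\theta$ and $w=r/K$. Let $u$ minimize $I$ among functions equal to $m$ outside the concentric cube $Q'$ of side $r-4w$. Minimizers of smooth uniformly convex integrands with bounded Hessian are smooth in the interior and obey the maximum principle (Giusti, 2003). So $u$ is smooth in $Q'$, and $|u|\le Sr$ there.

Since $I(u)\le I(m)\le Cr^d$, the lower bound on $\sigma$ shows that $\psi_1=u*\theta$ is 1-Lipschitz. Apply Lemma 7(2) to $\psi_1$. Jensen's inequality and $\sigma((1-\eta)p)\le\sigma(p)$ give a 1-Lipschitz $\phi$ with
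$$W_Q(\phi)\ge-I(u)-C\lambda^3r^d/K.$$
Moreover, $|\phi|\le Sr+2A$ on $Q$, and $|\phi-\psi|\le CrK^{-2}$ at points of $Q$ within $w$ of $\partial Q$.

*A competitor.* Put
$$\chi=\min\{1,\operatorname{dist}(\cdot,Q^c)/w\},\qquad\zeta=\big(e^{-\operatorname{dist}(\cdot,Q)/(Sr)}-e^{-1/(2S)}\big)_+,$$
$$\psi_2=\psi+\chi(\phi-\psi),\qquad\psi_3=(1-C'\zeta/K)\psi_2.$$
On $Q$ the slope of $\psi_2$ is at most $1+C/K$, so that of $\psi_3$ is at most 1 if $C'$ is large. Outside $Q$, the bound $|\psi|\le Sr$ shows that the slope of $\psi_3$ is at most $1+e^{-1/(2S)}$. Also $\psi_3=\psi$ outside $2Q$, and $|\psi_3|\le Sr$ on $2Q$.

Restore the subtracted constant and divide by $1+e^{-1/(2S)}$. This gives a 1-Lipschitz competitor with values in $[-B/a,B/a]$. The effect of the division is smaller than any power of $1/N$.

For functions in this range, $\mathcal J_0$ equals a constant minus $W_{\mathbb T}$, plus one penalty term for each point with $t_i'<B$. W.h.p. there are at most $CBr^d+\lambda^2$ such points in $2Q$. Each penalty changes by at most $\min(B/a,2r)$, so the total change is at most $CN^{-2\kappa}r^d+2\lambda^2r\le r^d/K$. The optimality of $\bar U$ gives
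$$W_{2Q}(\psi_3-\psi)\le2r^d/K.$$
By (10), both $|W_{2Q}(\psi_3-\psi_2)|$ and $|W_Q(\psi_2-\phi)|$ are at most $C\lambda^2r^d/K$. With Lemma 7(1) and the uniform convexity of $\sigma$, we conclude that
$$c\int|\nabla(m-u)|^2\le I(m)-I(u)\le C\lambda^3r^d/K.$$

*Proof of (13).* Poincaré's inequality gives $\|m-u\|_2^2\le C\lambda^3r^{d+2}/K$. The function $(m-u)*\theta$ is 2-Lipschitz and obeys the same bound, so its supremum is at most $Cr(\lambda^3/K)^{1/(d+2)}$. Hence $|\psi-\psi_1|\le rK^{-2\vartheta}$ on $Q$.

Rescale $Q'$ and the heights to unit size. Then $\int vJ\le CN^3$, because $I(u)\le Cr^d$. Apply Lemma 8 with $2S$ in place of $S$, and with $n$ so large that its bound is below $N^{-10}$. Since $J\ge cv$, mollification gives $|\nabla\psi_1|\le CS^{1/3}$ on $\frac14Q$. This proves (13).

*Iteration.* At $r=a^{-1/2}$ we have $S(r)\le B/(ar)=N^{-\kappa}$. Apply (13) until the side drops below $N^\kappa$. The number of steps is bounded in terms of $\kappa$ and $d$, so $S$ stays below a fixed negative power of $N$ throughout. A union bound makes this true for all centers in a grid of mesh at most 1. Covering the segment from $x$ to $x'$ by the final cubes gives $|\bar U(x)-\bar U(x')|=o(|x-x'|)$. Since $|U-\bar U|\le\lambda$, the lemma follows. □

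### B.5 Proof of Lemma 2

We return to the original units. Extend $f$ evenly to $\mathbb T$ and mollify it at scale $h$. The resulting function $\varphi$ satisfies $\omega(\varphi,h)\le\varepsilon$, $\|\varphi-f\|_\infty\le\varepsilon$, and
$$\beta:=\mathrm{Lip}(\varphi)/L\le C\varepsilon/\sqrt a\le1/4.$$

*The zero target.* In each copy of $X$, take the maximizer defining $\Lambda_0$ and clip it between $\pm\min\{B,L\operatorname{dist}(\cdot,\partial X)\}$. The clipped functions join to an $L$-Lipschitz function on $\mathbb T$.

Since $B/L\le h$ and $a=o(B)$, the affected cells have volume $V\le C(h+H_0^2/B^2)$. Admissibility gives $ah\le\varepsilon^2$. By (3), both the loss in $W$ and the expected penalty from the independent marks are at most $N^{3\kappa}\varepsilon^2$. Using $(t-z)_+=t-z+(z-t)_+$, we obtain
$$EF_0-E\sum_it_i\le2^dN\big(-\Lambda_0+2N^{3\kappa}\varepsilon^2\big).\tag{14}$$

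*Adding the target.* Put $\ell_0=N^\kappa\delta$ and work on the event of Lemma 9. If $|x-x_j|\ge\ell_0$, then
$$\pi_j-t_j+L|x-x_j|\ge U(x_j)+L|x-x_j|\ge U(x)+L|x-x_j|/2.$$
Since $\beta\le1/4$, only blue points within $\ell_0$ of $x$ are needed in $\Theta^0$ and $\Theta^{\pm\varphi}$.

The function $z\mapsto\Theta^{z\varphi}(x,t)$ is a maximum of affine functions $v_o+zk_o$. There is one for each of these blue points, and one that is identically zero. Comparing with the option that is best at $z=0$ gives
$$\Theta^\varphi+\Theta^{-\varphi}-2\Theta^0\le\sum_{o\ne o'}\big(|k_o-k_{o'}|-|v_o-v_{o'}|\big)_+.$$

For two blue points $b,b'$, the summand is at most $\beta L|b-b'|$. It vanishes unless $z_1=(|x-b|-|x-b'|)/|b-b'|$ lies in a certain interval of length $2\beta$. With $z_2=(|x-b|+|x-b'|)/|b-b'|$, the volume element is
$$C|b-b'|^d(z_2^2-z_1^2)\big[(z_2^2-1)(1-z_1^2)\big]^{(d-3)/2}dz_1\,dz_2.$$
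As $d\ge3$ and $z_2|b-b'|\le2\ell_0$, these $x$ have volume at most $C\beta\ell_0^d$. The integral of the summand is therefore at most $C\beta^2L\ell_0^{d+1}$.

For a blue point and the zero option, the summand is at most $\beta L\ell_0$ and is supported on a shell of thickness $2\beta\ell_0$. So the same bound holds. The expected number of relevant pairs is at most $CN^2\ell_0^d$, and Lemma 6 yields
$$EF_\varphi-EF_0\le CN(N\ell_0^d)^2L\ell_0\beta^2\le CN^{1+(2d+1)\kappa}\varepsilon^2.\tag{15}$$

*Returning to the empirical risk.* Let $g^*$ minimize $\mathcal J_\varphi$, with $|g^*-\varphi|\le B$. By (14) and (15), on at least one of the $2^d$ copies of $X$,
$$EG(g^*-\varphi)\le-\Lambda_0+N^{C\kappa}\varepsilon^2,$$
where $G$ is formed with the uniform marks $t_i'$. After a reflection, this copy is $X$. Inequality (8), applied to $\varphi$, then gives $E\|g^*-\varphi\|_2^2\le N^{C\kappa}\varepsilon^2$.

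Given the inputs and signs, $g^*$ is independent of the $|\xi_i|$, and $E[(z-|\xi_i|)_+\mid s_i]\le Cz^2$. Also $-W\le G$ and $EW(\varphi-f)=0$. Hence (1) and (3) imply
$$E\big[R_{emp}(g^*)-R_{emp}(f)\big]\le-\Lambda_0+N^{C\kappa}\varepsilon^2.$$

The minimum of $R_{emp}(g)-R_{emp}(f)$ over $g\in\mathcal G_L$ with $\|g-f\|_\infty\le1$ changes by at most $1/N$ when a point is added or removed. Bounded differences over cells, as in Lemma 3, show that w.h.p. it exceeds its mean by at most $\lambda^4N^{-1/2}\le\lambda^4\varepsilon^2$. Taking $\kappa$ small completes the proof. □

## Appendix C.

This appendix proves the results of Sections 3.2 and 3.3.

### C.1 Proof of Theorem 1 and Corollary 1

Subtracting Lemma 2 from Lemma 1 cancels $\Lambda_0$:
$$\lambda^{-3}\Psi(g-f)\le R_{emp}(g)-\min_{\mathcal G_L}R_{emp}+(N^{\gamma/2}+\lambda^{15})\varepsilon^2.$$
Since $\mathcal E(g)\le C\Psi(g-f)$, the theorem follows. For $L=L_*$ we have $h=h_*$ and $\varepsilon=h_*^\alpha$, and $a$ is a fixed negative power of $N$. So $L_*$ is admissible, which gives the corollary. □

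### C.2 Proof of Theorem 2

We again use the Poisson sample. Choose a dyadic $r$ with $r^{\alpha+2}\asymp\delta^2$, and put $b=(\delta/r)^2\asymp\varepsilon_*$. Let $f(x)=c_1b\sin(2\pi x^{(1)}/r)$, where $x^{(1)}$ is the first coordinate and $c_1$ is so small that $\omega(f,t)\le t^\alpha$. It suffices to show that $\|\hat g-f\|_1\ge cb\lambda^{-12}$.

*Suppose $a\ge b\lambda^{-10}$.* Then $\mathrm{Lip}(f)\le L/2$. Pack $X$ with cubes of side $3\delta$. W.h.p. at least $cN$ of them contain exactly one point, lying in the central third and having $|\xi_i|\ge a$. At each such point, add to $f$ a cone of height $s_ia/2$ and radius $\delta$. The result lies in $\mathcal G_L$ and lowers $R_{emp}$ by $ca$. Therefore $N^{-1}\sum_i|(\hat g-f)(x_i)|\ge ca$.

The function $\hat g-f$ varies by at most $ca/4$ on balls of radius $c'\delta$ around the samples, and these balls overlap at most $C\lambda^2$ times. Hence $\|\hat g-f\|_1\ge c''a\lambda^{-2}$.

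*Suppose $a<b\lambda^{-10}$.* Assume that $\|\hat g-f\|_1\le c_1b/10$. Use Lemma 5 with $r_0=r$, for which $\Pi f=0$, $\nu_r=b$ and $(h/r)^2\ge\lambda^{10}$. The function $u=\hat g-\Pi\hat g$ has $\|u\|_2\ge c_1b/3$, so (5) and (6) give $W(u)\le\Lambda_0-c\lambda^8b^2$. Also $|W(\Pi\hat g)|+|W(f)|\le C\lambda^2b^2$. By (1),
$$R_{emp}(\hat g)-R_{emp}(f)\ge-\Lambda_0+c\lambda^8b^2.$$

On the other hand, let $g_0$ be the maximizer defining $\Lambda_0$. All competitors there are bounded by $CL$, and $LN^{-1/2}\le a\delta\le b^2$. Lemma 3 gives $W(g_0)\ge\Lambda_0-C\lambda^4b^2$. By (3), the last term of (1) for $g_0$ has conditional mean at most $Cb^2$. Hoeffding's inequality bounds it w.h.p. by $C\lambda^4b^2$. Thus $R_{emp}(g_0)<R_{emp}(\hat g)$, a contradiction. □

### C.3 Proof of Corollary 2

The function $M(L)=\min_{\mathcal G_L}R_{emp}$ is convex and nonincreasing. It is also $\sqrt d$-Lipschitz, as one sees by scaling a function about one of its values. Every $L\in[L_*,2L_*]$ is admissible, with $\varepsilon\le2\varepsilon_*$. A union bound over a grid of mesh $N^{-2}$ makes Theorem 1 hold simultaneously on this interval.

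Lemmas 1 and 2, together with $0\le\Lambda_0\le Ca$ and $\varepsilon^2\le a^{3/2}$, give $M(L_*)-M(2L_*)\le C\delta L_*$. By convexity, any $g$ with $\mathrm{Lip}(g)>2L_*$ exceeds the infimum of the criterion by at least $(\ln N-C)\delta L_*>\varepsilon_*^2$.

So for $g$ as in the corollary, $L=\max\{\mathrm{Lip}(g),L_*\}$ lies in $[L_*,2L_*]$, and $R_{emp}(g)-M(L)\le\varepsilon_*^2$. Theorem 1 now applies. □
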